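# Critical Growth Exponent and Dwell Time for Adaptive Control of Fully Actuated Discrete-Time MIMO Switched Systems with Unknown Control Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast a matched nonlinearity may grow, and how often unknown parameters may switch, before no feedback can keep the state bounded. The plants are discrete-time and fully actuated. They have $p$ known basis functions of growth order at most $b>1$, an invertible control matrix with $m$ unknown columns, and a disturbance with a known bound. The parameters switch at unknown instants within a known compact set. It is proved that some finite dwell time makes all such plants stabilizable by deterministic feedback if and only if
$$b<b^*=\min_{z>1}\Big\{z+\frac{z^{1-m}}{z^p-1}\Big\}.$$
For $b\ge b^*$, some plants cannot be stabilized even without switches. For $b<b^*$, the least such dwell time is given by an explicit recursion: exactly if $p=1$, and up to an additive constant depending only on $p$ and $m$ otherwise. It grows as $(b^*-b)^{-1/2}$. One certainty-equivalence law attains the upper bounds, with no excitation assumption and no knowledge of the switching instants.

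## I. Introduction

An adaptive controller needs time to learn after every change of the plant parameters. If the plant is superlinear, its state may run away during that time, and the next change may arrive before the state has been brought back. The growth of the nonlinearity, the number of unknown parameters and the time between switches must therefore be related.

Glushchenko and Lastochkin [1] designed a model reference adaptive controller for continuous-time multi-input multi-output (MIMO) plants with a matched nonlinearity, unknown switching instants and an unknown control matrix. Their errors decay exponentially between switches under two assumptions on the closed loop: the regressor is finitely exciting after each switch, and the state does not escape while the controller learns. For linear plants they later obtained global exponential stability, again under finite excitation [2]. These results do not say how long a nonlinear plant must stay in one mode, or whether any dwell time is enough when a disturbance is present.

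In discrete time the reaction delay is part of the model, and sharp limits are known for scalar plants with constant parameters. Guo [3] proved that a nonlinearity of order $b$ with one unknown coefficient can be stabilized exactly when $b<4$. Li and Xie [4] found the same value for bounded disturbances. An unknown input gain lowers it to 3 [5]. Several terms of strictly ordered growth lead to a polynomial criterion [6], [7], and Liu [8] recently gave such a criterion for a scalar stochastic plant with an unknown gain. An unknown exponent yields the value $3\sqrt3/2$ [9]. For switching parameters, an exact criterion is known for linear plants with Markov jumps [10]. To the author's knowledge, no critical exponent was known for a vector plant with an unknown control matrix, and no critical dwell time was known for a superlinear plant.

This study addresses both questions for the fully actuated discrete-time counterpart of the plant in [1]. For bounded disturbances, a known compact parameter set and deterministic controllers, the contributions are as follows.

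- **C1.** The exact critical exponent $b^*$ is found for the class of plants with $p$ arbitrary basis functions and $m$ unknown columns of the control matrix. The values 4 and 3 are the cases $(p,m)=(1,0)$ and $(1,1)$.
- **C2.** Below $b^*$, the critical dwell time of the class is found exactly for $p=1$, and up to an additive constant $c(p,m)$ for every $p$.
- **C3.** The upper bounds are attained by one law that needs no excitation, switching instants or control direction. The lower bounds hold even if the switching instants are known and the parameter set is arbitrarily small.

Control with a model that is consistent with the data is an old idea [11]; see also [12]. Determinant estimates and recursions for the logarithm of the state come from [3], [6], [7]. Constructing an escaping trajectory together with a convergent sequence of models is also a known device [4], [9]. Two steps are added here. The upper bound applies a determinant inequality to subsets of the data sorted by magnitude, so no structure of the basis functions is needed. The lower bound applies eigenvalue interlacing to the uncertainty that remains after the control matrix is eliminated.

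Section II formulates the problem, Section III states the results, and Section IV evaluates them on examples. All proofs are in the Appendix.

### A. Definitions

The symbol $|\cdot|$ denotes the Euclidean norm and the induced matrix norm. The lower bounds use the following property.

**Definition.** *Given $W>0$ and $b>1$, a map $\Psi:\mathbb R^n\to\mathbb R^p$ is rich with constant $\Lambda>0$ if, for every unit vector $v\in\mathbb R^p$, every closed ball of radius $W/2$ contains a point $x$ with $|v^{\rm T}\Psi(x)|\ge\Lambda(1+|x|)^b$.*

For every $W>0$, an example is
$$\Psi_j(x)=|x|^b\sin^{j-1}x^{(1)},\qquad j=1,\dots,p,\tag{1}$$
where $x^{(1)}$ is the first coordinate of $x$. Indeed, each ball of radius $W/2$ contains a ball of radius $W/8$ on which $|x|\ge W/4$. The powers of the sine are linearly independent on every interval, so periodicity and compactness give a uniform $\Lambda$. For $p=1$, (1) is $|x|^b$.

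**Lemma 1 (Weyl's inequality [13]).** *If symmetric $p\times p$ matrices $P$ and $P'$ differ by a matrix of rank at most $i<p$, then $\lambda_{\max}(P')$ is at least the $(i+1)$-th largest eigenvalue of $P$.*

## II. Problem Statement

The plant is
$$x_{t+1}=B_i\big(u_t+\vartheta_i^{\rm T}\Psi(x_t)\big)+w_t,\qquad t_i^+\le t<t_{i+1}^+,\tag{2}$$
where $x_t\in\mathbb R^n$ is measured, $u_t\in\mathbb R^n$ is the control, and $\Psi:\mathbb R^n\to\mathbb R^p$, $p\ge1$, is known. The matrices $B_i,\vartheta_i$, the disturbance $w_t$ and the instants $0=t_0^+<t_1^+<\dots$ are unknown. A term $A_ix_t$ is covered by listing the coordinates of $x$ among the $p$ basis functions.

The reference model is
$$x^{ref}_{t+1}=A_{ref}x^{ref}_t+B_{ref}r_t,$$
with a Schur matrix $A_{ref}$ and a bounded reference $r_t$. The tracking error is $e_t=x_t-x_t^{ref}$.

**Assumption 1.** *The pairs $(B_i,\vartheta_i)$ belong to a known compact set $\mathcal P$ in which every $B$ is invertible. The last $n-m$ columns of $B$ are the same throughout $\mathcal P$, where $0\le m\le n$.*

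Thus $m=0$ means a known control matrix. For $m=n$ all its entries are unknown, and its determinant may change sign at a switch.

**Assumption 2.** *For some $b>1$, $c_\Psi>0$, an integer $\tau\ge1$ and a known $W>0$,*
$$|\Psi(x)|\le c_\Psi(1+|x|)^b,\qquad |w_t|\le W,\qquad t_{i+1}^+-t_i^+\ge\tau .$$

A controller is any sequence of maps $(x_0,\dots,x_t)\mapsto u_t$.

**Goal.** *For every initial state and every admissible disturbance and switching sequence, ensure*
$$\sup_{t\ge0}|e_t|<\infty.\tag{3}$$

For fixed $n,m,p,b$, the **critical dwell time** $\tau^*$ is the least $\tau$ for which every triple $(\Psi,\mathcal P,W)$ satisfying the assumptions admits a controller achieving (3). If there is no such $\tau$, then $\tau^*=\infty$.

## III. Main Result

Put $d=p+m$ and
$$\beta(z)=z+\frac{z^{1-m}}{z^p-1}=z+\sum_{j\ge1}z^{1-m-jp},\qquad b^*=b^*(p,m)=\min_{z>1}\beta(z).\tag{4}$$
On $(1,\infty)$ we have $\beta''>0$, and $\beta$ tends to infinity at both ends. It therefore has a unique minimizer $z_*$. Also $1<b^*(p,m)\le b^*(1,0)=4$.

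Define
$$g_t=0\ \ (t\le0),\qquad g_1=b,\qquad g_{t+1}=bg_t-\sum_{j\ge1}g_{t+1-m-jp}\ \ (t\ge1),\tag{5}$$
$$N=\inf\{t\ge1:\ g_t<1\}.\tag{6}$$
The number $L_t=\ln(1+|x_t|)$ is called the *level* of the state. Informally, $g_t$ is a factor by which the plant can multiply a large level in the $t$ steps after a switch. The first term in (5) is the growth of the nonlinearity, and the sum is what the controller has learned.

**Proposition 1.**

1. *If $b\ge b^*$, then $g_{t+1}\ge z_*g_t$ for all $t\ge1$, so $N=\infty$.*
2. *If $t_*\ge1$ is the first index with $g_{t_*+1}<g_{t_*}$, then $g$ decreases strictly on $[t_*,t_*+d]$, and $g_{t_*+d+1}<0$.*
3. *If $1<b<b^*$, then $d<N<\infty$. As $b\uparrow b^*$,*
$$N=\pi z_*\sqrt{\frac{\beta''(z_*)}{2(b^*-b)}}+O(1).\tag{7}$$

The control law uses the longest recent record that a single model can explain. At time $t$, let $\hat t\in\{0,\dots,t\}$ be the least index for which some pair $(\hat B_t,\hat\vartheta_t)\in\mathcal P$ satisfies
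$$\big|x_{s+1}-\hat B_t\big(u_s+\hat\vartheta_t^{\rm T}\Psi(x_s)\big)\big|\le W,\qquad \hat t\le s<t.\tag{8}$$
Take any such pair and apply
$$u_t=\hat B_t^{-1}x^{ref}_{t+1}-\hat\vartheta_t^{\rm T}\Psi(x_t).\tag{9}$$
Switches need not be detected correctly. The chosen pair always fits all data since the last true switch, and this is the only property used.

**Proposition 2.** *There is an integer $c=c(p,m)\ge0$ with the following property. Let Assumptions 1 and 2 hold with $b<b^*$, and apply (8), (9). There are $\ell>0$ and $\lambda\in(0,1)$, independent of $x_0$, the disturbance and the switching, such that the following holds. If the parameters are constant on steps $s,\dots,s+T-1$ and $L_s,\dots,L_{s+T}\ge\ell$, then:*

1. $T<N+c$;
2. *if $p=1$ and $T\ge N$, then $L_{s+T}\le\lambda L_s$.*

The converse requires the parameters to be truly uncertain, however slightly.

**Assumption 3.** *The map $\Psi$ is rich with constant $\Lambda$. The set $\mathcal P$ contains all pairs $(B,\vartheta)$ sufficiently close to $(I,0)$ for which the last $n-m$ columns of $B$ are those of $I$.*

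**Proposition 3.** *Let Assumptions 1–3 hold. There is $C_0$, depending only on the dimensions, $W$ and $\mathcal P$, with the following property. Take any controller and any history up to a time $s$ with $|\Psi(x_s)|\ge\Lambda e^{bL_s}$. Then some constant pair in $\mathcal P$ and some admissible disturbance, acting from time $s$ on, give $|\Psi(x_t)|\ge\Lambda e^{bL_t}$ for all $t\ge s$, and*
$$L_{s+T}\ge g_TL_s+\frac1b\sum_{t=0}^{T-1}g_{T-t}\big(\ln\Lambda-C_0(t+1)^2\big),\qquad d\le T<N.\tag{10}$$

Together, these propositions give the main theorem.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

1. *Let $b<b^*$. If $\tau\ge N+c$, the law (8), (9) ensures $|e_t|\le\bar e$ for all $t\ge N+c$. If $p=1$ and $\tau\ge N$, it ensures $\limsup_t|e_t|\le\bar e$. The constant $\bar e$ does not depend on $x_0$, the disturbance or the switching.*
2. *Let Assumption 3 also hold. If $b\ge b^*$, no controller achieves (3), even for constant parameters. If $b<b^*$, $\tau<N$, and either $g_{N-1}>1$ or $\Lambda$ is large enough, no controller achieves (3), even if it knows the switching instants.*
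3. *Consequently, $\tau^*<\infty$ if and only if $b<b^*$. In that case*
$$N\le\tau^*\le N+c(p,m),\qquad\text{and}\qquad\tau^*=N\ \text{ if }p=1.$$
*In particular, (7) also holds with $\tau^*$ in place of $N$.*

**Remark 1.** The limit $b^*$ is caused by the disturbance but does not depend on its size. If $W=0$, then by (A3) below every nonzero error adds a linearly independent vector in $\mathbb R^d$ to the data. At most $d$ nonzero errors then occur between switches, so $\tau=d+1$ suffices for every $b$.

**Remark 2.** Under the conditions of Theorem 1(1), fix $\varepsilon>0$. After the initial transient, $|e_t|$ exceeds $3W+\varepsilon$ only a uniformly bounded number of times between consecutive switches. Indeed, by (A3) the corresponding data vectors are uniformly separated, and they lie in a bounded set.

**Remark 3.** One has $b^*(p,0)=(p+1)^{1+1/p}/p$. The scalar criterion of [6], [7] gives this value formally when its distinct exponents are made equal. Theorem 1 is sharp for the class; a particular $\Psi$ that is not rich may allow faster growth.

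## IV. Numerical Examples

Evaluation of (4) gives the following critical exponents. Integer entries are exact, and the others are rounded.

| $b^*$ | $m=0$ | $m=1$ | $m=2$ | $m=3$ | $m=4$ |
|---|---|---|---|---|---|
| $p=1$ | 4 | 3 | 2.48 | 2.18 | 1.99 |
| $p=2$ | 2.60 | 2.23 | 2 | 1.85 | 1.74 |

For $p=m=2$, the exact value follows from $\beta(z)-2=(z^2-z-1)^2/(z^3-z)$.

Now consider the quadratic plant
$$x_{t+1}=B_i\big(u_t+\vartheta_i^{\rm T}|x_t|^2\big)+w_t$$
with any $W>0$ and any $\mathcal P$ satisfying Assumptions 1 and 3. In each finite case below $g_{N-1}>1$, so Theorem 1 gives the least admissible dwell time of this particular plant.

| Control matrix | Sequence (5) | Least dwell time |
|---|---|---|
| known | $2,2,0$ | 3 |
| unknown, $n=1$ | $2,4,6,6,0$ | 5 |
| unknown, $n=2$ | $2,4,8,14,22,30,32,14,-52$ | 9 |
| unknown, $n=3$ | $2,4,8,16,30,\dots,998,976,344,-1730$ | 16 |
| unknown, $n\ge4$ | increasing | none |

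With four inputs, one quadratic term and arbitrarily small uncertainty therefore defeat every deterministic controller, even without switches.

## V. Conclusion

For fully actuated discrete-time plants with bounded disturbances and parameters in a known compact set, the critical growth exponent of switched adaptive control is (4). Below it, the critical dwell time is (6) for one basis function, and is within a constant of (6) for several. Bounded tracking is obtained without assuming excitation or boundedness of the closed loop.

The constant $c(p,m)$ produced by the proof is large, and it remains open whether $\tau^*=N$ for $p\ge2$. Underactuated plants, randomized controllers and the computational cost of (8) are not treated.

## Appendix

### Proof of Proposition 1

Suppose that $v_t=0$ for $t\le0$ and
$$v_{t+1}=bv_t-\sum_{j\ge1}v_{t+1-m-jp}+f_t,\qquad 0\le t<T.$$
By linearity,
$$bv_T=\sum_{t=0}^{T-1}g_{T-t}f_t.\tag{A1}$$
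This gives a *comparison rule*: if $T\ge1$ is the first index with $g_T\le0$, $f_0\ge0$, and $f_t\le0$ for $t\ge1$, then $v_T\le0$.

*Item 1.* If the claim holds for all indices below $t$, then $g_{t+1-m-jp}\le z_*^{1-m-jp}g_t$. Hence $g_{t+1}\ge(b-\beta(z_*)+z_*)g_t\ge z_*g_t$.

*Item 2.* Put $\mu_t=\sum_{j\ge0}g_{t-jp}$, so that $g_{t+1}=bg_t-\mu_{t+1-d}$ for $t\ge1$. Both $g$ and $\mu$ are nondecreasing up to $t_*$. For $t_*<t<t_*+d$, induction gives
$$g_{t+1}-g_t=b(g_t-g_{t-1})-(\mu_{t+1-d}-\mu_{t-d})<0.$$
Moreover,
$$\mu_{t_*+1}=g_{t_*+1}+\mu_{t_*+1-p}\ge g_{t_*+1}+\mu_{t_*+1-d}=bg_{t_*}.$$
Thus $g_{t_*+d+1}\le b(g_{t_*+d}-g_{t_*})<0$.

*Item 3.* Since $g_t=b^t$ for $1\le t\le d$, we have $N>d$. The generating function is
$$\sum_{t\ge0}g_{t+1}y^t=\frac b{Q_b(y)},\qquad Q_b(y)=1-by+\frac{y^d}{1-y^p}=y\big(\beta(1/y)-b\big).$$
Write $Q_{b^*}(\xi/z_*)=\sum_ia_i\xi^i$. This series has a double zero at $\xi=1$. Its coefficients with $i\ge2$ are nonnegative, and infinitely many are positive. It therefore equals
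$$(1-\xi)^2\sum_{k\ge0}q_k\xi^k,\qquad q_k=\sum_{i\ge k+2}a_i(i-1-k),$$
where $q_k$ decreases strictly to zero. The function
$$(1-\xi)\sum_{k\ge0}q_k\xi^k=q_0-\sum_{k\ge1}(q_{k-1}-q_k)\xi^k$$
vanishes in the closed unit disc only at 1. Hence, for some $r\in(1/z_*,1)$, the double zero $1/z_*$ is the only zero of $Q_{b^*}$ in $|y|\le r$.

For $b$ slightly below $b^*$, Rouché's theorem gives exactly two zeros $1/z_\pm$ of $Q_b$ in this disc. Taylor expansion of $\beta(z_\pm)=b$ shows that $z_\pm=\varrho e^{\pm{\rm i}\varphi}$, where $\varrho=z_*+O(b^*-b)$ and
$$\varphi=\frac1{z_*}\sqrt{\frac{2(b^*-b)}{\beta''(z_*)}}+O(b^*-b),\qquad \beta'(z_+)={\rm i}z_*\beta''(z_*)\varphi\,(1+O(\varphi)).$$
Since $\varrho>1/r>1$, the residue theorem gives, uniformly in $t$ and $b$,
$$g_{t+1}=2b\,{\rm Re}\frac{z_+^t}{\beta'(z_+)}+O(r^{-t})=\varrho^t\big[a\sin(t\varphi+\alpha)+O(1)\big].$$
Here $a\ge{\rm const}/\varphi>0$ and $\alpha=O(\varphi)$.

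For a large fixed $K$, it follows that $g_{t+1}\ge1$ when $K\le t\le\pi/\varphi-K$, and $g_{t+1}<0$ when $t=\lceil\pi/\varphi+K\rceil$. For $t<K$, item 1 and continuity in $b$ give $g_{t+1}>1$. Thus $N=\pi/\varphi+O(1)$, which is (7).

Finally, suppose that $g$ stays positive for some $b<b^*$. Choose $b_1\in(b,b^*)$ so close to $b^*$ that its sequence has a negative term. Apply the comparison rule for $b_1$ to $v=g$, with $f_t=(b-b_1)g_t<0$ for $t\ge1$. This gives a contradiction. ∎

### Proof of Proposition 2

Shift time so that the interval under study begins at 0.

*Step 1. Chains.* For $C\ge1$, a *$C$-chain* of type $(p,m)$, exponent $b$ and length $T$ consists of positive levels $L_0,\dots,L_T$ and vectors $\eta_s$ and $\phi_s=(\psi_s,\zeta_s)$ in $\mathbb R^p\times\mathbb R^m$, $0\le s<T$, such that
$$\begin{gathered}|\eta_s|\le C,\qquad|\phi_s|\le Ce^{bL_s},\qquad|\zeta_s|\le Ce^{L_{s+1}},\\ |\eta_s^{\rm T}\phi_s|\ge e^{L_{s+1}}/C,\qquad|\eta_s^{\rm T}\phi_r|\le C\quad(r<s).\end{gathered}$$

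We show that the closed loop produces a chain. By (9) and compactness of $\mathcal P$, at every step
$$L_{t+1}\le bL_t+{\rm const}.\tag{A2}$$
Let $(B,\vartheta)$ be the true pair, and let $\Pi$ select the first $m$ coordinates. Put
$$\psi_s=\Psi(x_s),\qquad\zeta_s=\Pi B^{-1}(x_{s+1}-w_s),$$
$$D_s=\big[\hat B_s(\vartheta-\hat\vartheta_s)^{\rm T}\ \ \ (B-\hat B_s)\Pi^{\rm T}\big].$$
The matrices $D_s$ are uniformly bounded. The vector $D_s\phi_r$ is the difference between the predictions at step $r$ of the true pair and of the pair chosen at time $s$. Both pairs fit steps $0,\dots,s-1$, so
$$|D_s\phi_r|\le2W\quad(r<s),\qquad D_s\phi_s=e_{s+1}-w_s.\tag{A3}$$
If the levels are large, the vectors $\eta_s=D_s^{\rm T}D_s\phi_s/|D_s\phi_s|$ give a $C$-chain. The constant $C$ is independent of the trajectory.

Furthermore,
$$D_s(\psi_s,0)=\hat B_sB^{-1}(x_{s+1}-w_s)-x^{ref}_{s+1}$$
also has norm at least ${\rm const}\cdot e^{L_{s+1}}$. At the last step of the chain we may therefore replace $\zeta_s$ by zero, redefining $\eta_s$ by the same formula.

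*Step 2. A determinant inequality.* Fix $b'\in(b,b^*)$, $C$ and $T$, and put $k_s=b'L_s-L_{s+1}$. If all levels of a $C$-chain are large enough, then $k_s\ge0$. We claim also that every nonempty set $S$ of steps has a partition $S_\psi,S_\zeta,S_0$ with
$$\#S_\psi\le p,\qquad\#S_\zeta\le m,\qquad\sum_{s\in S_0}L_{s+1}\le\sum_{s\in S_\psi}k_s.\tag{A4}$$
If $\zeta_{\max S}=0$, the partition has $\max S\in S_\psi$.

Write $(\eta_s^{\rm T}\phi_r)_{s,r\in S}=G_\psi+G_\zeta$ according to the two blocks of $\phi_r$. These matrices have ranks at most $p$ and $m$. Let $G_0$ be the strictly lower triangular part of their sum. Then $G_\psi+G_\zeta-G_0$ is triangular, and its determinant has modulus at least $\prod_{s\in S}(e^{L_{s+1}}/C)$.

Expand this determinant by linearity in each column. A nonzero term takes at most $p$ columns from $G_\psi$ and at most $m$ from $G_\zeta$. Its last column does not come from $G_0$, nor from $G_\zeta$ if $\zeta_{\max S}=0$.

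Up to constants, column $r$ of the three matrices has norm at most $e^{bL_r}$, $e^{L_{r+1}}$ and 1, respectively. Hadamard's inequality for the largest term gives
$$\sum_{s\in S_0}L_{s+1}\le\sum_{s\in S_\psi}(bL_s-L_{s+1})+C_1,\qquad C_1=C_1(C,T).$$
For large levels, $C_1$ is absorbed by replacing $b$ with $b'$ when $S_\psi$ is nonempty. Otherwise $S_0$ must be empty. This proves (A4).

Since $b'<4$, (A4) implies a counting bound. For any $H\ge1$ and $a>0$, the number of steps with $L_s\le Ha$ and $L_{s+1}\ge a$ is at most
$$d+4pH.\tag{A5}$$

*Step 3. Length of an ascent.* By Proposition 1(2), sequence (5) has a negative term with index at most $N+d$. Take $b'$ so close to $b$ that the same holds for $b'$.

Suppose that, on an interval $[t_0,t_1]$, the level is least at $t_0$ and greatest at $t_1$. We claim that
$$h:=t_1-t_0\le N+2d+2.\tag{A6}$$
Sort its levels as $l_0\le\dots\le l_h$, putting $t_0$ first and $t_1$ last. Let $\sigma_j=l_1+\dots+l_j$, with $\sigma_j=0$ for $j\le0$. For any $j$ distinct steps in $[t_0,t_1)$, the sum of the values $L_{s+1}$ is at least $\sigma_j$.

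For $1\le j\le h$, let $S$ consist of the times of $l_0,\dots,l_{j-1}$. If $j>d$, then (A4) and $k_s\ge0$ give exactly $p$ elements of $S$ whose $k_s$ sum to at least $\sigma_{j-d}$. Remove these elements and repeat while more than $d$ remain. Adding the inequalities gives
$$\sum_{i\ge1}\sigma_{j-m-ip}\le\sum_{s\in S}k_s\le b'(l_0+\sigma_{j-1})-\sigma_j.$$

Put $j_0=d+4$. For $j>j_0$, one index $j-m-ip$ lies in $[4,j_0)$, and its term is at least $4l_0\ge b'l_0$. Therefore
$$\sigma_j\le b'\sigma_{j-1}-\sum_{i\ge1:\ j-m-ip\ge j_0}\sigma_{j-m-ip}.$$
Apply the comparison rule for $b'$ to $v_t=\sigma_{j_0+t-1}$, $t\ge1$. If $h\ge j_0+N+d-1$, it produces a nonpositive $\sigma_j$ with $j\ge j_0$, which is impossible. This proves (A6).

*Step 4. A fall in level removes one dimension.* Define the *lower type* as $(p,m-1)$ if $m\ge1$, and as $(p-1,0)$ otherwise. Suppose that a run of consecutive levels after time $r+1$ stays at or below $L_{r+1}/4$.

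For steps $s,s'$ inside the run,
$$|\eta_s^{\rm T}\phi_r|\le C,\qquad|\phi_{s'}|\le Ce^{L_{r+1}}\le C^3|\phi_r|.$$
Orthogonal projection of all their vectors onto $\phi_r^\perp$ thus changes $\eta_s^{\rm T}\phi_{s'}$ by at most $C^4$.

If $m\ge1$, choose an $(m-1)$-dimensional subspace of $\phi_r^\perp\cap(\{0\}\times\mathbb R^m)$ as the new second block. The component of $\phi_s$ in it has norm at most $|\zeta_s|$. Hence, for large levels, the run is a $2C^4$-chain of the lower type. The same conclusion is immediate if $m=0$.

*Step 5. Length of an arbitrary chain.* We prove the following by induction on $d$. There is $c(p,m)$ such that, for every $b\in(1,b^*)$ and every $C$, no $C$-chain of length $N+c(p,m)$ has all its levels sufficiently large. With Step 1, this proves item 1.

Type $(0,0)$ admits no chain of length 1. Every other lower type has a strictly larger critical exponent by (4). Apply the induction hypothesis to the lower type with exponent $b^*(p,m)$. It follows that every run in Step 4 contains at most $T'$ levels, where $T'$ depends only on $p$ and $m$.

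Consider a chain of length $T$ with large levels. Let $t_1$ maximize $L_t$ on $[1,T]$, and let $t_0$ minimize it on $[1,t_1]$. The difference $t_1-t_0$ is bounded by (A6).

By (A5), at most $d+16p$ levels after $t_1$ exceed $L_{t_1}/4$. The remaining levels form runs to which Step 4 applies. Hence
$$T-t_1\le(d+16p+1)(T'+1).$$

Next let $a=\max_{1\le t\le t_0}L_t$. By Step 4 and $L_{t_1}\ge a$, a level above $a/4$ occurs within $T'$ steps from $t_0$. Since $L_{t+1}\le4L_t$, we get $L_{t_0}\ge4^{-T'-1}a$. Now (A5) gives
$$t_0-1\le d+4^{T'+2}p.$$
Adding the three bounds gives $T<N+c(p,m)$ for a suitable $c(p,m)$. This constant does not depend on $b$, $C$ or $T$, which completes the induction.

*Step 6. The case $p=1$.* Let $\Gamma_t(L)$ be the sum of the $\max(t-m,0)$ smallest numbers among $L_1,\dots,L_t$. Use (A4) for $S=\{0,\dots,t\}$ with $\zeta_t=0$. This gives
$$L_{t+1}\le b'L_t-\Gamma_t(L),\qquad0\le t<N.$$
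Define $\hat g_0=1$ and $\hat g_{t+1}=b'\hat g_t-\Gamma_t(\hat g)$.

The function $\Gamma_t$ is monotone and positively homogeneous. If $\hat g_s>0$ and $L_s/\hat g_s$ is nonincreasing for $s\le t$, then $\Gamma_t(L)\ge(L_t/\hat g_t)\Gamma_t(\hat g)$. Therefore
$$0<L_{t+1}\le(L_t/\hat g_t)\,\hat g_{t+1}.\tag{A7}$$
By induction, (A7) holds for all $t<N$.

We next compare $\hat g$ with $g$ at $b'=b$. Suppose that they agree on $[1,t]$, where $t<N$. By Proposition 1(2), $g$ on this interval is first nondecreasing and then, possibly, strictly decreasing. There are two cases.

- If $m=0$, $t\le m$ or $g_t\ge g_{t-m}$, then $\Gamma_t(g)=\sum_{s\le t-m}g_s$. Hence $\hat g_{t+1}=g_{t+1}$.
- Otherwise $g_t$ is below its $m$ predecessors, so $\Gamma_t(g)=\Gamma_{t-1}(g)+g_t=bg_{t-1}$. Then $g_{t+1}\le\hat g_{t+1}=b(g_t-g_{t-1})<0$, and $t+1=N$.

Thus $\hat g_N<1\le\hat g_{N-1}$ at $b'=b$. By continuity, choose $b'>b$ with $\hat g_N<\min(1,\hat g_{N-1})$.

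Now (A7) gives $L_N\le\lambda L_0$ and $L_N\le L_{N-1}$, where $\lambda=\max(\hat g_N,1/2)$. Applying the second inequality to later windows of length $N$ gives $L_T\le\lambda L_0$ for every $T\ge N$. ∎

### Proof of Proposition 3

Take $s=0$. Below, $C$ denotes constants depending only on the dimensions, $W$ and $\mathcal P$.

*Step 1. Construction of the plant.* To a matrix $Z=[\vartheta^{\rm T}\ E]\in\mathbb R^{n\times d}$ assign the pair $(B,\vartheta)$ with $B=(I-E\Pi)^{-1}$. Choose $0<\epsilon\le\min(1/2,W/4)$ so that this pair lies in $\mathcal P$ whenever $|Z|\le\epsilon$. Put $\epsilon_t=2^{-t-1}\epsilon$ and $Z_0=0$.

Vectors $\phi_t\in\mathbb R^p\times\mathbb R^m$ will be constructed recursively. Define
$$M_t=I+\sum_{r<t}\phi_r\phi_r^{\rm T},\qquad|\phi|_t=(\phi^{\rm T}M_t^{-1}\phi)^{1/2}\le|\phi|.$$
Let $P_t$ be the upper left $p\times p$ block of $M_t^{-1}$. Let $H_t$ be the lower right $m\times m$ block of $M_t$. Put $\kappa_t=-\frac12\ln\lambda_{\max}(P_t)$. This sequence is nonnegative and nondecreasing.

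After the controller chooses $u_t$, write $\phi(x)=(\Psi(x_t),\Pi x)$. Let $\bar x$ be the unique solution of $\bar x=u_t+Z_t\phi(\bar x)$. Let $\nu\in\mathbb R^n$ be a unit eigenvector for $\lambda_{\min}(H_t)$, padded with zeros. If $m=0$, take any unit vector. Set
$$x'_{t+1}=\bar x\pm\tfrac14\epsilon_t|\phi(\bar x)|_t\,\nu,\qquad\phi_t=\phi(x'_{t+1}),$$
with the sign of $\nu^{\rm T}\bar x$, or either sign if it is zero. The ratio $|\phi_t|_t/|\phi(\bar x)|_t$ lies in $[1/2,2]$. Consequently,
$$|\nu^{\rm T}x'_{t+1}|\ge\tfrac18\epsilon_t|\phi_t|_t,\qquad|x'_{t+1}-u_t-Z_t\phi_t|\le\epsilon_t|\phi_t|_t.\tag{A8}$$

Update the model by
$$Z_{t+1}=Z_t+(x'_{t+1}-u_t-Z_t\phi_t)\frac{\phi_t^{\rm T}M_t^{-1}}{|\phi_t|_t^2}.$$
Then $x'_{t+1}=u_t+Z_{t+1}\phi_t$. The vector $\eta=M_t^{-1}\phi_t/|\phi_t|_t$ satisfies $\eta^{\rm T}M_t\eta=1$, so $|\eta|\le1$ and $|\eta^{\rm T}\phi_r|\le1$ for $r<t$. By (A8),
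$$|Z_{t+1}-Z_t|\le\epsilon_t,\qquad|(Z_{t+1}-Z_t)\phi_r|\le\epsilon_t\quad(r<t).$$

Finally, let $v$ be a unit eigenvector for $\lambda_{\max}(P_{t+1})$. Use richness to choose $x_{t+1}$ within $W/2$ of $x'_{t+1}$ with $|v^{\rm T}\Psi(x_{t+1})|\ge\Lambda e^{bL_{t+1}}$.

The limit $Z=\lim_tZ_t$ satisfies $|Z|\le\epsilon$ and $|x'_{t+1}-u_t-Z\phi_t|\le\epsilon$ for all $t$. For its pair we have $|B|\le2$, so (2) holds with $|w_t|\le2\epsilon+W/2\le W$. Since the controller is deterministic, the constructed sequence is the closed-loop trajectory of this fixed plant and disturbance.

*Step 2. Growth of the state.* The choice of $x_t$, or $P_0=I$ when $t=0$, gives together with (A8)
$$\Lambda e^{bL_t-\kappa_t}\le|(\Psi(x_t),0)|_t\le|\phi_t|_t+|x'_{t+1}|\le9|x'_{t+1}|/\epsilon_t.$$
Hence
$$L_{t+1}\ge bL_t-\kappa_t+\ln\Lambda-C(t+1).\tag{A9}$$

*Step 3. A bound on learning.* Put $\Sigma_t=-\frac12\ln\det P_t$. Since $\det P_t=\det H_t/\det M_t$,
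$$\Sigma_{t+1}-\Sigma_t=\frac12\ln\frac{1+|\phi_t|_t^2}{1+(\Pi x'_{t+1})^{\rm T}H_t^{-1}\Pi x'_{t+1}},$$
where the denominator is 1 if $m=0$. By (A8), this increment is at most $L_{t+1}+C(t+1)$.

If $m\ge1$, (A8) also bounds it by $\frac12\ln(64\lambda_{\min}(H_t)/\epsilon_t^2)$. Test $H_t$ on a unit vector orthogonal to the vectors $\Pi x'_r$ that correspond to the $m-1$ largest levels among $L_1,\dots,L_t$, or to all of them if $t<m$. This gives
$$\tfrac12\ln\lambda_{\min}(H_t)\le L^{[m]}_t+C(t+1),$$
where $L_t^{[m]}$ is the $m$-th largest of these levels, or zero if $t<m$.

With $\Gamma_t$ as in the preceding proof, $\Gamma_{t+1}(L)-\Gamma_t(L)$ equals $\min(L_{t+1},L_t^{[m]})$ if $m\ge1$, and $L_{t+1}$ if $m=0$. Summation yields
$$\Sigma_t\le\Gamma_t(L)+C(t+1)^2\le\sum_{r=1}^{t-m}L_r+C(t+1)^2.$$

Each step changes $M_t^{-1}$, and hence $P_t$, by a matrix of rank at most one. Lemma 1 therefore gives $\kappa_t+\dots+\kappa_{t+p-1}\le\Sigma_t$. Thus
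$$\sum_{r=t-p+1}^t\kappa_r\le\sum_{r=1}^{t+1-d}L_r+C(t+1)^2,\qquad t\ge p-1.\tag{A10}$$
In particular, $\kappa_t\le\kappa_{d-1}\le C$ for $t<d$.

*Step 4. Comparison with (5).* Let $K_t=\sum_{j\ge1}L_{t+1-m-jp}$, where terms with index below 1 are omitted. Put $\delta_t=\kappa_t-K_t$ for $t\ge d$, and $\delta_t=0$ for $t<d$. Let $\Delta_t=\delta_{t-p+1}+\dots+\delta_t$.

The sum $K_{t-p+1}+\dots+K_t$ equals $L_1+\dots+L_{t+1-d}$. So (A10) gives $\Delta_t\le C(t+1)^2$, and $\Delta_t=0$ for $t<d$.

Let $d\le T<N$, so that $g_1,\dots,g_T>0$. Apply (A1) to $v_t=L_t$ for $t\ge1$. Here $f_0=L_1$, and $f_t=L_{t+1}-bL_t+K_t$ for $t\ge1$. By (A9),
$$bL_T\ge bg_TL_0+\sum_{t=0}^{T-1}g_{T-t}\big(\ln\Lambda-C(t+1)-\delta_t\big).\tag{A11}$$

Put $\omega_t=\mu_t-\mu_{t-1}$, with $\mu$ from the proof of Proposition 1. Then $g_t=\omega_t+\dots+\omega_{t-p+1}$. By Proposition 1(2), $g$ is nondecreasing up to $T-d$. Hence $0\le\omega_t\le g_t$ for $t\le T-d$, and
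$$\sum_{t=0}^{T-1}g_{T-t}\delta_t=\sum_{t=d}^{T-1}\omega_{T-t}\Delta_t\le C\sum_{t=0}^{T-1}g_{T-t}(t+1)^2.$$
Substitution into (A11) proves (10). ∎

### Proof of Theorem 1

*Item 1.* Let $T=N+c\le\tau$. Divide the time axis into blocks with constant parameters and lengths in $[T,2T)$. By Proposition 2(1), a level below $\ell$ occurs within the first $T$ steps of each block. The gaps between such instants are at most $3T$. Hence (A2) gives a bound for all $t\ge T$ that is independent of $x_0$.

For $p=1$ and $\tau\ge N$, use blocks with lengths in $[N,2N)$. If a block contains a level below $\ell$, then (A2) bounds its final level by a constant. Otherwise Proposition 2(2) applies. In both cases,
$$L_{\rm end}\le\max(\lambda L_{\rm start},{\rm const}).$$
Iterating this inequality and using (A2) inside the blocks proves the claim.

*Item 2.* Richness provides arbitrarily large initial states with $|\Psi(x_0)|\ge\Lambda e^{bL_0}$. If $b\ge b^*$, then $g_{T-t}\le z_*^{-t}g_T$. So (10) gives $L_T\ge g_T(L_0-{\rm const})$, which tends to infinity for large $L_0$.

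If $b<b^*$ and $\tau<N$, switch every $T=N-1$ steps and apply Proposition 3 at each switch. These instants are fixed in advance and may be revealed to the controller.

If $g_T>1$ and $L_0$ is large, (10) shows that the level increases by at least 1 over each interval. The same holds when $g_T\ge1$ and $\ln\Lambda\ge C_0T^2+1$. The state is therefore unbounded.

*Item 3.* A sufficiently large constant multiple of (1) satisfies Assumption 2 and is rich with any prescribed $\Lambda$. Item 2 then gives the lower bounds on $\tau^*$, and item 1 gives the upper bounds. The asymptotic formula follows from (7). ∎
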